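# Strength and Correlation in Random Forests: A Shorter Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Breiman's main theorem on random forests bounds the generalization error by $\bar\rho(1-s^2)/s^2$, where $s$ is the strength of the trees and $\bar\rho$ is their mean correlation. We give a shorter proof, with the original definitions and any number of classes. The mean and standard deviation of a tree's raw margin form a point of the unit disk, and two such points have dot product at most one. Averaging this fact over pairs of trees replaces the chain of variance estimates in the original argument, including both uses of Jensen's inequality. The same picture leads to the exact worst-case error for given $s$ and $\bar\rho$, with ties counted as errors.

**Keywords:** random forests, majority vote, margin, strength, correlation

## 1. The strength–correlation bound

### 1.1. Introduction

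A vote among randomized trees works well when the trees are fairly accurate and make their mistakes in different places. Amit and Geman (1997) analyzed this effect in shape recognition. Starting from their analysis, Breiman (2001, Theorem 2.3) proved

$$PE^*\le \bar\rho\,(1-s^2)/s^2 .$$

Prenger et al. (2010) developed class-specific versions, and the inequality still motivates new kinds of forests (Le & Park, 2026).

A related line of work bounds the error of a vote by moments of its margin. The C-bound of Lacasse et al. (2007), studied further by Germain et al. (2015), uses Cantelli's inequality where Breiman uses Chebyshev's. Laviolette et al. (2014) extend it to many classes. For two classes, Liu (2026) finds the extreme accuracies compatible with two given moments.

To reach Breiman's theorem from such a moment bound, one must still show that the variance of the margin is at most $\bar\rho(1-s^2)$. That step takes up most of his proof, which is the simplest earlier proof of the whole theorem known to us. It is the step simplified here.

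**Definition 1.1.** A *random forest* is a plurality vote among classifiers $h(\mathbf x,\Theta_1),h(\mathbf x,\Theta_2),\dots$, where the $\Theta_k$ are independent copies of a random vector $\Theta$.

The training set is held fixed, and the test example $(\mathbf X,Y)$ is independent of the $\Theta_k$. There are finitely many classes, at least two, and $h$ is jointly measurable. All integrands below are bounded, so expectations may be taken in any order.

### 1.2. Outline of paper

Section 2 proves the bound and compares the proof with the original. The whole argument is in Section 2.2, which uses no other result of this paper or of the papers cited. Section 3 finds the best bound available from $s$ and $\bar\rho$, and Section 4 has closing remarks. Appendix I connects finite forests to the limiting forest.

## 2. Bounding the error of a forest

### 2.1. The limiting error

The margin and the generalization error of the limiting forest are

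$$mr(\mathbf X,Y)=P_\Theta(h(\mathbf X,\Theta)=Y)-\max_{j\ne Y}P_\Theta(h(\mathbf X,\Theta)=j), \tag{1}$$

$$PE^*=P_{\mathbf X,Y}(mr<0).$$

We will bound the possibly larger quantity $PE^+=P_{\mathbf X,Y}(mr\le 0)$, which counts ties as errors.

Let $mg_K$ be (1) with the probabilities replaced by the vote proportions among the first $K$ trees, and put $PE_K=P_{\mathbf X,Y}(mg_K<0)$. The following is Breiman's convergence theorem, with the allowance for ties that it needs.

**Theorem 2.1.** *Almost surely, $PE^*\le\liminf_K PE_K\le\limsup_K PE_K\le PE^+$. In particular, $PE_K\to PE^*$ almost surely if $P_{\mathbf X,Y}(mr=0)=0$.*

**Proof:** This is deferred to Appendix I. □

### 2.2. Strength, correlation and the unit disk

The definitions are Breiman's. Let $\hat j(\mathbf X,Y)$ be the first class, in some fixed order, that attains the maximum in (1).

**Definition 2.2.** The *strength* is $s=E_{\mathbf X,Y}\,mr$. The *raw margin* of the tree $\Theta$ is

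$$r=I(h(\mathbf X,\Theta)=Y)-I(h(\mathbf X,\Theta)=\hat j(\mathbf X,Y)).$$

Write $\mu$ and $\sigma$ for the mean and standard deviation of $r$ over $(\mathbf X,Y)$, with $\Theta$ fixed. Then $|r|\le1$, $E_\Theta r=mr$ and $E_\Theta\mu=s$. Primes denote the same quantities for an independent copy $\Theta'$.

**Definition 2.3.** The *mean correlation* is the average correlation of $r$ and $r'$, weighted by $\sigma\sigma'$:

$$\bar\rho=\frac{E_{\Theta,\Theta'}\,\mathrm{cov}_{\mathbf X,Y}(r,r')}{E_{\Theta,\Theta'}\,\sigma\sigma'}. \tag{2}$$

Suppose $s>0$. We bound the two parts of this fraction.

*The numerator.* By independence, $E_{\Theta,\Theta'}(r-\mu)(r'-\mu')=(mr-s)^2$. This square is at least $s^2$ wherever $mr\le0$, so

$$E_{\Theta,\Theta'}\,\mathrm{cov}_{\mathbf X,Y}(r,r')=E_{\mathbf X,Y}(mr-s)^2\ \ge\ s^2\,PE^+. \tag{3}$$

*The denominator.* Since $\mu^2+\sigma^2=E_{\mathbf X,Y}\,r^2\le1$, the points $(\mu,\sigma)$ and $(\mu',\sigma')$ lie in the unit disk. Their dot product $\mu\mu'+\sigma\sigma'$ is therefore at most one, so

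$$E_{\Theta,\Theta'}\,\sigma\sigma'\ \le\ E_{\Theta,\Theta'}(1-\mu\mu')=1-s^2. \tag{4}$$

Dividing (3) by (4) gives $\bar\rho\ge s^2PE^+/(1-s^2)$, which proves the main theorem.

**Theorem 2.4** (Breiman). *If $s>0$, then*

$$PE^*\le PE^+\le\bar\rho\,(1-s^2)/s^2. \qquad\square$$

No case of the original statement is lost. Breiman assumes $s\ge0$, but the right side is undefined at $s=0$. If $s>0$ and the denominator of (2) vanishes, then $\bar\rho$ is undefined. In that case almost all the covariances vanish too, and (3) gives $PE^+=0$.

### 2.3. Comparison with the original proof

Step (3) is Breiman's, written compactly. It combines Chebyshev's inequality with his device of an independent second tree.

The difference is in (4). His equations (7) and (8) leave the pair of trees and work with the average variance of a single tree. Written out, they are

$$
\begin{aligned}
E_{\Theta,\Theta'}\,\sigma\sigma'&=(E_\Theta\sigma)^2\\
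&\le E_\Theta\sigma^2 &&\text{(Jensen, for }\sigma)\\
&=E_\Theta E_{\mathbf X,Y}\,r^2-E_\Theta\mu^2\\
&\le E_\Theta E_{\mathbf X,Y}\,r^2-s^2 &&\text{(Jensen, for }\mu)\\
&\le 1-s^2 .
\end{aligned}
$$

(In his (8) the square is printed outside $E_{\mathbf X,Y}$, but it belongs inside.)

Both proofs use $r^2\le1$ and $E_{\mathbf X,Y}\,r^2=\mu^2+\sigma^2$. Beyond these, the original needs two moment inequalities on the space of trees, while (4) needs one dot product in the plane. The intermediate quantities $E_\Theta\sigma$, $E_\Theta\sigma^2$ and $E_\Theta\mu^2$ never appear.

As a result, the theorem follows by averaging two pointwise inequalities, one for each example and one for each pair of trees:

$$s^2\,I(mr\le0)\le(mr-s)^2,\qquad\qquad \sigma\sigma'\le1-\mu\mu'.$$

The first accounts for the $s^2$ in the bound and the second for the $1-s^2$.

## 3. The worst forest of given strength and correlation

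Put $c=\bar\rho(1-s^2)/s^2$. By (2), (4) and the equality in (3), $\mathrm{var}(mr)\le cs^2$. Inserting this into the C-bound (Lacasse et al., 2007; Laviolette et al., 2014) improves $c$ to $c/(1+c)$. For completeness, here is the classical second-moment argument. By the Cauchy–Schwarz inequality,

$$s^2\le\big(E_{\mathbf X,Y}[mr\,I(mr>0)]\big)^2\le E_{\mathbf X,Y}[mr^2]\,(1-PE^+)\le s^2(1+c)(1-PE^+). \tag{5}$$

Also $mr\le I(mr>0)$, which gives the familiar first-moment bound $PE^+\le1-s$. Together these two bounds cannot be improved.

**Theorem 3.1.** *If $s>0$ and $\bar\rho$ is defined, then*

$$PE^+\le\min\Big\{\frac{c}{1+c},\ 1-s\Big\}.$$

*For every $0<s<1$ and $0<\bar\rho\le1$, some two-class forest with these parameters attains equality.*

**Proof:** Only the examples remain. Equality holds in (4) when all trees sit at the same point of the unit circle, so we begin with trees of that kind.

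Let the classes be $\pm1$, let $Y=1$, and let $X$ be uniform on $[0,1)$. Choose $0<p\le1-s$ and put $a=s/(1-p)\le1$. Regard each of $A=[0,p)$ and $B=[p,1)$ as a circle by joining its ends. A tree votes $-1$ on a uniformly placed arc covering half of $A$, and on a uniformly placed arc covering the fraction $(1-a)/2$ of $B$. Elsewhere it votes $+1$.

Every tree has $(\mu,\sigma)=(s,\sqrt{1-s^2})$. The margin is $0$ on $A$ and $a$ on $B$. Hence

$$PE^+=p,\qquad \bar\rho\,(1-s^2)=\mathrm{var}(mr)=\frac{s^2p}{1-p},$$

and $c/(1+c)=p$. As $p$ runs through $(0,1-s]$, the correlation $\bar\rho$ runs through $(0,s/(1+s)]$.

For larger $\bar\rho$, take $p=1-s$, so that every tree votes $+1$ on $B$. With probability $w$, replace the tree by one whose vote is constant on $A$, with the sign chosen by a fair coin, and is still $+1$ on $B$. The margin is unchanged, so $PE^+=1-s$ and $\mathrm{var}(mr)=s(1-s)$. A replacement tree has $\sigma=0$ or $\sigma=2\sqrt{s(1-s)}$, with equal probability. Therefore

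$$\bar\rho=\frac{s(1-s)}{\big[(1-w)\sqrt{1-s^2}+w\sqrt{s(1-s)}\,\big]^2},$$

which moves continuously from $s/(1+s)$ to $1$ as $w$ goes from $0$ to $1$. □

## 4. Remarks and conclusions

The original proof was already short, so the saving is modest in absolute terms. It comes from treating the denominator of $\bar\rho$ as an average over pairs of trees, just like the numerator. The dot product inequality is of course classical. Our contribution is its use in (4), which we have not found in earlier treatments of the theorem.

The proof uses nothing about the raw margin except $E_\Theta r=mr$ and $|r|\le1$. It therefore applies unchanged to weighted votes. It also applies to trees that output class probabilities, with those probabilities in place of the indicators.

The examples in Section 3 are built by hand and are not grown from data. They show that a better bound for a particular algorithm must use more than its strength and mean correlation.

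## Appendix I: Convergence of finite forests

**Proof of Theorem 2.1:** The argument is standard. The pointwise step and the proviso about ties appear, for instance, in Biau, Devroye and Lugosi (2008).

For each fixed $(\mathbf x,y)$, the strong law of large numbers, applied to each of the finitely many classes, gives $mg_K(\mathbf x,y)\to mr(\mathbf x,y)$ almost surely. By Fubini's theorem, for almost every sequence $\Theta_1,\Theta_2,\dots$ this convergence holds at almost every $(\mathbf x,y)$. At each such point,

$$I(mr<0)\le\liminf_K I(mg_K<0)\le\limsup_K I(mg_K<0)\le I(mr\le0).$$

Integrate over $(\mathbf X,Y)$, applying Fatou's lemma to the indicators $I(mg_K<0)$ and to their complements. □

The proviso about ties is absent from Theorem 1.2 of Breiman (2001), but it cannot be dropped. Let $Y=1$, and let each tree be the constant $+1$ or the constant $-1$ with equal probability. Then $K\,mg_K$ is a simple symmetric random walk, so almost surely $PE_K$ takes each of the values $0$ and $1$ infinitely often.
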